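# Shareable Arm Capacities with Plays of Unequal Sizes: Regret Exponent 4/7 under Total-Reward Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-play multi-armed bandits with shareable arm capacities (MP-MAB-SAC), an arm carrying load $a$ earns mean reward $\mu_k\min\{a,m_k\}$, where $\mu_k$ and $m_k$ are unknown. Recent work found that the cost of learning one capacity does not depend on its size, yet its regret upper bounds grow polynomially with the capacities. We determine when this growth can be avoided, allowing plays of arbitrary integer sizes. The *exponent* of a problem is the best power of the horizon $T$ attainable with polynomial dependence on the number of arms $K$, the number of plays and the logarithm of the total size.

1) *Regret lower bound:* if only the total reward is observed, the exponent is at least $4/7$, even when the only unknowns are $O(\log T)$ capacities.
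2) *Matching algorithm:* coarse probing followed by elimination has regret $\tilde O(K^2T^{4/7})$. The exponent becomes $2/3$ if the sizes are unknown or the assignments are constrained, and $1$ if both hold.
3) *Per-arm feedback:* if each arm's reward is observed, the exponent is $1/2$ in all these cases. With known sizes and noise level $\sigma$, the leading term of the minimax regret is $\tilde\Theta(\sigma K\sqrt T)$.

## 1 Introduction

In a multi-play bandit (Anantharam et al., 1987), a learner repeatedly distributes $N$ plays among $K$ arms. Wang et al. (2022) allowed several plays to share an arm, up to an unknown capacity $m_k$. Our starting point is the variant of Anonymous (n.d.), in which an arm receiving $a_k$ plays returns

$$R_k(a_k)=\mu_k\min\{a_k,m_k\}+\text{noise}. \tag{1}$$

That paper studies scarce capacities, $N\ge M:=\sum_k m_k$. Omitting horizon-free terms, its results include:

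$$\text{Sample complexity of one capacity: }\ \Theta\big(\sigma^2\mu_k^{-2}\log\delta^{-1}\big), \tag{2}$$

$$\text{Minimax regret: }\ \Omega(\sigma\sqrt{KT})\ \text{ and }\ O\big(\sigma\sqrt{M^3NT\log T}\big). \tag{3}$$

Its authors read (2) as evidence that large capacities are no harder to learn than small ones. The gap in (3) leaves open whether the same holds for regret.

We study this question while relaxing two assumptions: that all plays have the same size, and that every arm's reward is observed separately. Since (1) is concave and has two parameters per arm, one might expect $\sqrt T$ regret throughout. This is correct if either assumption is dropped alone. If both are dropped, the exponent is $4/7$.

**Applications.** In LLM inference serving, requests differ in length and each goes to one server. A client behind a gateway may see only total throughput. The same objective arises in budget-additive allocation (Lehmann et al., 2006), where sizes are bids, capacities are private budgets, and the observation is total revenue.

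### 1.1 Main Results and Contributions

**Theorem 1.** *The regret exponents (Definition 1) are as follows.*

| Feedback | Sizes | Free assignment | Constrained assignment |
|---|---|---|---|
| Per-arm | known or unknown | $1/2$ | $1/2$ |
| Total | known | $\mathbf{4/7}$ | $2/3$ |
| Total | unknown | $2/3$ | $1$ |

**Regret lower bounds.** Every curve in (1) bends in the same direction, so it may seem that different arms cannot mask each other. We show that they can do so exactly. Using $O(\log n)$ arms, we construct $n$ assignments and $n$ capacity vectors such that all pairs give the same total reward, except that each capacity vector favors its own assignment. The numbers needed for this cancellation are at most $n^{1+\gamma}$, for any fixed $\gamma>0$. This bound on their size is what makes the exponents sharp.

**Matching algorithm.** Probing the arms one at a time to accuracy $\rho$ costs about $\rho^{-2}$. The remaining uncertainty can hide about $\rho/\varepsilon$ candidates for an improvement of $\varepsilon$. Searching them costs $\rho/\varepsilon^2$, and ignoring them costs $\varepsilon T$. The three costs balance at $T^{4/7}$, which our algorithm `ProbeElim` attains.

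**Per-arm feedback.** Optimism has only logarithmic dependence on the capacities in its leading term, for every action set and cost. As a special case, this closes the gap in (3) up to logarithms.

## 2 Related Work

Earlier models of shareable arms use deterministic hidden capacities (Wang et al., 2022; Anonymous, n.d.) or random observed ones (Chen & Xie, 2022). These works use unit plays and observe more than the total reward. Lattimore et al. (2015) obtain $\sqrt T$ regret for linear rewards clipped at a known level, with divisible resources and per-task feedback. Shibukawa et al. (2026) assign indivisible users to arms, with a known concave utility and feedback on each user.

With total feedback, two standard reductions give $\sqrt T$ regret. For divisible plays and linear costs, the problem is a convex bandit (Agarwal et al., 2011). For known integer loads of at most $W$, it is a linear bandit in dimension $K(W+1)$ (Dani et al., 2008). The second reduction pays a power of $W$, and we show that some power is unavoidable.

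The closest lower bounds we know are the $T^{2/3}$ bounds for general submodular rewards (Tajdini et al., 2024) and for sparse linear bandits (Hao et al., 2020). We use the same tension between costly informative actions and cheap uninformative ones. Our hard instances, however, must be produced by changing only a few capacities in (1).

Our upper bounds use elimination with maximum-variance sampling (Li & Scarlett, 2022), and the confidence sets and counting argument of Russo & Van Roy (2013). The usual eluder dimension does not suffice, since a single ReLU already makes it exponential (Dong et al., 2021). We instead count only errors of the optimistic sign.

## 3 Model & Problem Formulation

**Notation.** Write $[n]=\{1,\dots,n\}$ and $L=\log_2(4KNWT)$. The notation $\tilde O$ hides powers of $L$.

There are $K$ arms and $N$ plays. Play $p$ has size $w_{pk}\in\mathbb Z_{\ge0}$ on arm $k$, and $\sum_pw_{pk}\le W$ for a known $W\ge2$. An action $x$ assigns each play to at most one arm. The load $a_k(x)$ is the total size assigned to arm $k$. The mean rewards are

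$$f_k(x)=\mu_k\min\{a_k(x),m_k\},\qquad f(x)=\sum_{k=1}^Kf_k(x).$$

The parameters $\mu_k\ge0$ and $m_k\in\mathbb N_+$ are unknown, and units are chosen so that $\mu_km_k\le1$. We also write $f_k(a)=\mu_k\min\{a,m_k\}$ for a real load $a$.

The learner knows a cost $c(x)\in[0,K]$ and a set $\mathcal X$ of allowed actions. Assignment is *free* if $\mathcal X$ contains all actions, and *constrained* if $\mathcal X$ may be any nonempty set. The regret of actions $x_1,\dots,x_T$ is

$$\mathrm{Reg}(T)=T\max_{x\in\mathcal X}(f-c)(x)-\mathbb E\sum_{t=1}^T(f-c)(x_t).$$

Each round contributes at most $2K$.

Under *per-arm feedback*, the learner sees each $f_k(x_t)$ plus conditionally $\sigma$-sub-Gaussian noise. Under *total feedback*, it sees only $f(x_t)$ plus conditionally $1$-sub-Gaussian noise. The model of Anonymous (n.d.) has unit sizes, free assignment, a constant cost per play and per-arm feedback.

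**Definition 1.** *The exponent of a class of problems is the infimum of the $\alpha$ for which some algorithm and some constant $C$ satisfy $\mathrm{Reg}(T)\le C(KN\log_2W)^C\,T^\alpha$ for all instances and horizons.*

## 4 What the Total Reward Reveals about Capacities

### 4.1 Hiding an Optimal Action

Let $b\ge2$, $h\ge1$, $\mathcal J=\{0,\dots,b-1\}^h$ and $n=b^h$. Below, $i\in\mathcal J$ indexes an instance and $j\in\mathcal J$ indexes the learner's choice.

**Definition 2.** *A hiding code with $Q$ rows and weight $Z$ consists of nonnegative integers $X^i_{k,l}(\nu)$ and $Y^i_k$, for $i\in\mathcal J$, $k\in[Q]$, $l\in[h]$ and $0\le\nu<b$, such that for some constant $F$,*

$$\sum_{k=1}^Q\min\Big\{\sum_{l=1}^hX^i_{k,l}(j_l),\ Y^i_k\Big\}=F+2\cdot\mathbb 1\{i=j\}\qquad\text{for all }i,j\in\mathcal J. \tag{4}$$

*For each $i$, the totals of the entries must satisfy $\sum Y^i\le\sum X^i$ and $\sum X^i+\sum Y^i\le Z$.*

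**Lemma 1.**

*(a) For all $b$ and $h$ there is a hiding code with $Q=24bh+2$ and $Z=Qhb\,4^hn$ in which $X^i$ does not depend on $i$.*

*(b) For $b=2$ there is a hiding code with $Q=h$ and $Z=4h^2$.*

**Remark.** Part (a) is the central construction. It comes from two sets of $n$ points in $\ell_1^{O(bh)}$ whose cross distances are all equal, except that the distances along one perfect matching are shorter. In contrast, a single equilateral set in $\ell_1^d$ has only $O(d\log d)$ points (Alon & Pudlák, 2003).

The next lemma makes the rewards themselves push the learner toward the choices in (4).

**Lemma 2.** *Let $K=Q+hb$. There are plays with positive integer base sizes $\bar w_p$, and $K$ arms with positive integer base capacities $\bar m_k$, such that $S:=\sum_p\bar w_p=\sum_k\bar m_k\le K^{35}$. Among the plays are marked plays $(k,l,\nu)$, one for each $k\in[Q]$, $l\in[h]$ and $0\le\nu<b$.*

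*Call an action exact if every arm's base load equals its base capacity. Every exact action has a label $j\in\mathcal J$ such that the marked plays on each arm $k\le Q$ are precisely $(k,l,j_l)$, $l\in[h]$. Every $j\in\mathcal J$ occurs as a label.*

### 4.2 Locating a Capacity

Suppose the sizes are known. Group the attainable positive loads of arm $k$ into at most $L$ *blocks*, according to the intervals $[2^s,2^{s+1})$. Let a block have smallest load $a_0$ and largest load $a_1$, and put $u=f_k(a_0)$ and $v=f_k(a_1)$. Checking the cases $m_k\le a_0$, $a_0<m_k<a_1$ and $m_k\ge a_1$ gives

$$f_k(a)=\min\{ua/a_0,\ v\}\qquad\text{for all }a\in[a_0,a_1]. \tag{5}$$

Under free assignment, the learner can sample $u$ or $v$ with a *probe*, which loads arm $k$ with $a_0$ or $a_1$ and leaves the other arms empty.

**Lemma 3.** *Suppose $u$ and $v$ are known to within $\rho$ for every block, and let $J$ be a power of two. The learner can compute maps $\phi:\mathcal X\to\mathbb R^D$ and $\psi:\mathcal X\to\ell^2$ such that*

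$$f(x)=\langle\theta,\phi(x)\rangle+\langle\theta',\psi(x)\rangle\quad\text{for some }\|\theta\|,\|\theta'\|\le1,$$

*where $D\le KL(J+3)$, $\|\phi(x)\|\le2\sqrt{KD}$ and $\|\psi(x)\|\le\tau:=6K\sqrt L\,\rho/J$.*

**Remark.** The second term is small in a Hilbert norm. This avoids the factor $\sqrt D$ that a merely pointwise approximation error can cost in a linear bandit.

## 5 Regret Lower Bounds and Matching Algorithms

### 5.1 Regret Lower Bounds

**Theorem 2.** *Fix $\gamma\in(0,1)$ and let $T$ be sufficiently large. Under total feedback with standard Gaussian noise, every algorithm has, on some instance, regret at least*

*(a) $T^{4/7-\gamma}$ with known sizes and free assignment;*

*(b) $T^{2/3-\gamma}$ with known sizes and constrained assignment;*

*(c) $T^{2/3-\gamma}$ with unknown sizes and free assignment;*

*(d) $T^{1-\gamma}$ with unknown sizes and constrained assignment.*

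*These instances have $K=O_\gamma(\log T)$, $N\le K^{35}$, $W\le T$ and zero cost. All arms have the same known unit reward, each play has the same size on all arms, and the total size is at least the total capacity.*

**Remark.** In (a) and (b), only the capacities are unknown. The instances in (a) have $W\le T^{3/7+\gamma}$. Hence any regret bound of the form $\mathrm{poly}(K,N,L)\,W^\kappa\sqrt T$ must have $\kappa\ge1/6$.

**Theorem 3.** *Under per-arm feedback with $T\ge4\sigma^2$, every algorithm has regret at least $\sigma K\sqrt T/8$ on some instance of the model of Anonymous (n.d.).*

### 5.2 Exploration with Total Feedback

**Algorithm 1** `ProbeElim`$(\rho,J)$. Here $C$ is a large universal constant, and the algorithm stops after $T$ rounds.

1. Under free assignment, play each probe $\lceil CL/\rho^2\rceil$ times and average the observations. Under constrained assignment, take $\rho=1$ and set all estimates to zero.
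2. Form $\varphi=(\phi,\psi)$ from Lemma 3. For each load vector attainable in $\mathcal X$, activate one cheapest action.
3. Run phases of length $q=2,4,8,\dots$ as follows.
   - Set $V=I$. For $q$ rounds, play an active $x$ maximizing $\|\varphi(x)\|_{V^{-1}}$, and add $\varphi(x)\varphi(x)^\top$ to $V$.
   - Using this phase's observations $y_t$, set $\hat f(x)=\varphi(x)^\top V^{-1}\sum_t\varphi(x_t)y_t$.
   - Set $\omega=C\sqrt{KL}\max_{x\text{ active}}\|\varphi(x)\|_{V^{-1}}$. Deactivate every action whose value of $\hat f-c$ is more than $2\omega$ below the best active value.

**Theorem 4.** *Consider total feedback, and round $J$ up to a power of two.*

*(a) With known sizes and free assignment, `ProbeElim`$(T^{-2/7},T^{1/7})$ has regret $\tilde O(K^2T^{4/7})$.*

*(b) With known sizes and constrained assignment, `ProbeElim`$(1,T^{1/3})$ has regret $\tilde O(K^2T^{2/3})$.*

*(c) With unknown sizes and free assignment, explore-then-commit has regret $\tilde O(K^2NT^{2/3})$.*

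**Remark.** In (a), probing stops at accuracy $T^{-2/7}$, although the average regret is of order $T^{-3/7}$. The remaining accuracy is obtained from actions that are already nearly optimal.

### 5.3 When Optimism Suffices

The *optimistic algorithm* keeps a least-squares confidence set for each observed reward function, as specified in Appendix A.3. It plays an action with the largest plausible value of $f-c$.

**Theorem 5.** *Under per-arm feedback, for any $\mathcal X$, the optimistic algorithm has regret $O\big(KdL(\sigma\sqrt T+1)\big)$. Here $d=1$ for known sizes and $d=N$ for unknown sizes.*

**Remark.** In the model of Anonymous (n.d.) with cost $c$ per play, let $H$ be a known bound on $\max_k\mu_km_k$ and on $cN/K$. Rescaling gives regret $\tilde O(\sigma K\sqrt T+KH)$, whose leading term matches Theorem 3. Theorems 2–5 and the trivial bound $2KT$ prove Theorem 1.

**Theorem 6.** *Under total feedback with known sizes, for any $\mathcal X$, the optimistic algorithm has regret at most $e^{O(K\sqrt L)}\sqrt T$.*

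**Remark.** If $N$ and $W$ are polynomial in $T$ and $K=o(\sqrt{\log T})$, this bound is $T^{1/2+o(1)}$. Thus the number of arms in Theorem 2(a) and (b) must grow with $T$. Exponential dependence on $K$ is also necessary at the $\sqrt T$ rate. For $K=50h+2$, the proof of Theorem 2(a) with $b=2$ gives regret $\Omega(2^{K/100}\sqrt T)$ for all large $T$.

## 6 Conclusion

With per-arm feedback, large capacities cost only logarithmic factors in the leading regret term, even with unknown sizes and arbitrary constraints. With total feedback and indivisible plays of known, unequal sizes, they have a polynomial price, and the exponent under free assignment is $4/7$.

These results are statistical. The offline problem is NP-hard, and our algorithms are not claimed to run in polynomial time. Under total feedback, the bounds match in the exponent only, and the lower bounds need very large horizons. We leave open where, between $\sqrt{\log T}$ and $\log T$ arms, the rate departs from $T^{1/2+o(1)}$.

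## References

A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. *NeurIPS*, 2011.

N. Alon and P. Pudlák. Equilateral sets in $l_p^n$. *Geometric and Functional Analysis*, 13, 2003.

V. Anantharam, P. Varaiya, and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Transactions on Automatic Control*, 32, 1987.

Anonymous. Multi-play multi-armed bandits with scarce shareable arm capacities. Manuscript under double-blind review, n.d.

J. Chen and H. Xie. An online learning approach to sequential user-centric selection problems. *AAAI*, 2022.

V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.

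M. Edwards and K. Varadarajan. No coreset, no cry: II. *FSTTCS*, 2005.

M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

B. Hao, T. Lattimore, and M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.

T. Lattimore, K. Crammer, and C. Szepesvári. Linear multi-resource allocation with semi-bandit feedback. *NeurIPS*, 2015.

B. Lehmann, D. Lehmann, and N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 55, 2006.

Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

Y. Shibukawa, K. Tanaka, Y. Saito, and S. Ito. Combinatorial allocation bandits with nonlinear arm utility. arXiv:2603.07005, 2026.

A. Tajdini, L. Jain, and K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. *NeurIPS*, 2024.

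X. Wang, H. Xie, and J. C. S. Lui. Multiple-play stochastic bandits with shareable finite-capacity arms. *ICML*, 2022.

## A Technical Proofs

### A.1 Proofs for Section 4

**Proof of Lemma 1(a).** Define $P_0(j)=0$ and $P_l(j)=bP_{l-1}(j)+j_l$. Put $\Delta_l=P_l(j)-P_l(i)$. Then $\Delta_0=0$, and $\Delta_h=0$ exactly when $i=j$.

For an integer $\Delta$ and $y,y'\in\{0,\dots,b\}$, we have the following form of Hermite's identity:

$$|b\Delta+y-y'|=\sum_{r=0}^{b-1}\big|\Delta+\mathbb 1\{y>r\}-\mathbb 1\{y'>r\}\big|. \tag{6}$$

Indeed, the expressions inside the absolute values sum to $b\Delta+y-y'$, and no two of them have opposite signs.

For integer $\Delta$, define

$$G(\Delta)=\sum_{s,s'\in\{0,1\}}|\Delta+s-s'|=4|\Delta|+2\cdot\mathbb 1\{\Delta=0\}.$$

Applying (6) with $y=j_l+s$ and $y'=i_l+s'$ gives

$$G(\Delta_l)=\sum_{s,s',r}|\Delta_{l-1}+\alpha-\alpha'|,\qquad \alpha=\mathbb 1\{j_l+s>r\},\quad\alpha'=\mathbb 1\{i_l+s'>r\}.$$

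Each of these $4b$ terms is one of the four terms of $G(\Delta_{l-1})$. The other three are obtained by flipping $\alpha$, $\alpha'$ or both. Writing $\oplus$ for addition of bits modulo 2, we get

$$4b\,G(\Delta_{l-1})-G(\Delta_l)=\sum_{s,s',r}\ \sum_{(\pi,\pi')\in\{0,1\}^2\setminus\{(0,0)\}}\big|\Delta_{l-1}+(\alpha\oplus\pi)-(\alpha'\oplus\pi')\big|. \tag{7}$$

Put $\Lambda=(4b)^h$. Multiply (7) by $(4b)^{h-l}$ and sum over $l\in[h]$. The left side telescopes to $2\Lambda-G(\Delta_h)$. Adding $4|\Delta_h|$ to both sides gives

$$\sum_{k=1}^{12bh+1}|X_k(j)-Y_k(i)|=2\Lambda-2\cdot\mathbb 1\{i=j\}. \tag{8}$$

Here one pair $(X_k(j),Y_k(i))$ is $(4P_h(j),4P_h(i))$, and the others are

$$\Big((4b)^{h-l}\big(P_{l-1}(j)+(\alpha\oplus\pi)\big),\ \ (4b)^{h-l}\big(P_{l-1}(i)+(\alpha'\oplus\pi')\big)\Big).$$

Each $Y_k$ depends only on $i$ and lies in $[0,\Lambda]$. Each $X_k$ depends only on $j$ and has the form $\sum_lX_{k,l}(j_l)$, with integers $X_{k,l}(\nu)\in[0,\Lambda]$.

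For each $k$, create one row with entries $X_{k,l}(\nu)$ and $Y_k(i)$, and a second row with entries $\Lambda-X_{k,l}(\nu)$ and $h\Lambda-Y_k(i)$. Since

$$\min\{X,Y\}+\min\{h\Lambda-X,\ h\Lambda-Y\}=h\Lambda-|X-Y|,$$

equation (8) implies (4). In each pair of rows, the $X$-entries total $hb\Lambda$ and the $Y$-entries total $h\Lambda$. This gives both conditions on the totals. ∎

**Proof of Lemma 1(b).** Set $Y_k^i=2$. Let $X^i_{k,l}(\nu)$ be $2\cdot\mathbb 1\{\nu\ne i_l\}$ for $l<k$, be $2\cdot\mathbb 1\{\nu=i_k\}$ for $l=k$, and be zero for $l>k$. The $k$-th minimum in (4) is zero if $k$ is the first position where $i$ and $j$ differ, and is $2$ otherwise. So (4) holds with $F=2h-2$. The two totals are $h(h+1)$ and $2h$. ∎

**Proof of Lemma 2.** We encode vectors as integers, as in the classical strong NP-hardness reductions (Garey & Johnson, 1979).

Let $\chi(z)=(z^2,(K-z)^2)$. For $z,z_1,\dots,z_q\in[0,K]$,

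$$\sum_r\chi(z_r)\le q\,\chi(z)\ \text{ coordinatewise}\quad\Longrightarrow\quad z_1=\dots=z_q=z. \tag{9}$$

To see this, let $\bar z$ be the mean of the $z_r$. Cauchy–Schwarz gives $\bar z\le z$ and $K-\bar z\le K-z$. So $\bar z=z$, and the first coordinate then forces zero variance.

Index the $hb$ arms after the first $Q$ as $o(l,\nu)$, and call them *storage arms*. Introduce one *token* play for each $l\in[h]$. Assign vectors in $\mathbb Z_{\ge0}^7$ as follows, where $\mathbf 0=(0,0)$ and $\mathbf 1=(1,1)$.

| Object | Vector |
|---|---|
| marked play $(k,l,\nu)$ | $(1,\ \chi(k),\ \chi(o(l,\nu)),\ \mathbf 0)$ |
| token $l$ | $(Q,\ \mathbf 0,\ \mathbf 0,\ \chi(l))$ |
| arm $k\le Q$ | $(h,\ h\chi(k),\ hK^2\mathbf 1,\ \mathbf 0)$ |
| storage arm $o(l,\nu)$ | $(Q,\ QK^2\mathbf 1,\ Q\chi(o(l,\nu)),\ \chi(l))$ |

Call a placement of all these plays *feasible* if no arm's vector is exceeded. The first coordinates total $Qh(b+1)$ for both plays and arms. Hence a feasible placement meets every arm's first coordinate exactly. Its form is then forced:

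- By the last two coordinates and (9), token $l$ lies on some arm $o(l,j_l)$. By the first coordinate, it is alone there.
- Every other storage arm $o(l,\nu)$ holds $Q$ marked plays. By (9), these are the plays $(k,l,\nu)$, $k\in[Q]$.
- Arm $k\le Q$ holds $h$ marked plays, all with first index $k$ by (9). The only ones left are $(k,l,j_l)$, $l\in[h]$.

Conversely, this placement is feasible for every $j$.

Now add filler plays, each a standard basis vector, until plays and arms have equal totals in all coordinates. Every feasible placement extends to one that meets all arm vectors exactly. Conversely, an assignment meeting all arm vectors exactly uses every play and restricts to a feasible placement.

Each coordinate totals at most $K^4$. Read each vector as a seven-digit integer in base $K^4+1$. No sum of plays produces a carry, so equality of integers is equivalent to equality of vectors. Finally, $S<(K^4+1)^7\le K^{35}$. ∎

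**Proof of Lemma 3.** Fix a block, with estimates $\hat u$ and $\hat v$. Put $\ell(a)=ua/a_0-v$ and $\hat\ell(a)=\hat ua/a_0-\hat v$. Since $a_1\le2a_0$, we have $|\ell-\hat\ell|\le3\rho$ on $[a_0,a_1]$.

By (5), $f_k=v$ where $\hat\ell>3\rho$, and $f_k=ua/a_0$ where $\hat\ell<-3\rho$. Each of these two regions needs one known feature, bounded by $2$, with a coefficient in $[0,1]$.

The rest of $[a_0,a_1]$ is a known interval, the *window*. On it, $f_k=v+\min\{0,\ell\}$ and $|\ell|\le6\rho$. An empty or one-point window needs at most one feature. Otherwise rescale the window to $[0,1]$. There $f_k$ has at most one kink, with a change of slope of at most $12\rho$.

Let $I_s$ be the piecewise linear interpolant of $f_k$ on the grid of mesh $2^{-s}$, and let $J=2^{s_0}$. The Faber–Schauder expansion

$$f_k=I_{s_0}+\sum_{s\ge s_0}(I_{s+1}-I_s)$$

converges uniformly on the window.

The function $I_{s_0}$ is a combination of $J+1$ hat functions with coefficients in $[0,1]$. Let $\phi$ collect these features and the two outside features, over all blocks and extended by zero. Then $D\le KL(J+3)$ and $\|\phi\|\le2\sqrt K$, and the coefficient vector has norm at most $\sqrt D$.

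The difference $I_{s+1}-I_s$ vanishes except on the one level-$s$ cell containing the kink. On that cell it is a tent of height at most $12\rho\cdot2^{-s}/4=3\rho\,2^{-s}$. Let $\psi$ collect the unit-height tents on all cells of levels $s\ge s_0$ in all windows, each multiplied by $2^{-s/2}$.

An action activates at most one tent per arm and level, so $\|\psi\|^2\le2K/J$. The squared norm of the corresponding coefficient vector is at most

$$KL\sum_{s\ge s_0}9\rho^22^{-s}=18KL\rho^2/J.$$

Multiplying each feature map by the bound on its coefficient norm proves the lemma. ∎

### A.2 Regret Lower Bound Proofs

Take a hiding code, the plays and arms of Lemma 2, an integer $B\ge1$ and a unit reward $\mu>0$. Define instance $i\in\mathcal J$ as follows.

- Play $p$ has size $B\bar w_p$, increased by $X^i_{k,l}(\nu)$ if $p$ is the marked play $(k,l,\nu)$.
- Arm $k$ has capacity $B\bar m_k$, increased by $Y^i_k$ if $k\le Q$.

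Take $W=BS+Z$ and zero cost. Then $N\le S$, and Definition 2 ensures that the total size is at least the total capacity.

**Lemma 4.** *Let $\mu W\le1$ and $\mu^2T\le n/32$. Suppose either that $\mathcal X$ is the set of exact actions, or that assignment is free and $B\ge\max\{2Z,16\mu^2Z^2T\}$. Then every algorithm has regret at least $\mu T/4$ on some instance $i$.*

**Proof.** The condition $\mu W\le1$ gives $\mu m_k\le1$. Let $f^i$ be the mean total reward in instance $i$. An exact action saturates all storage arms, so if its label is $j$, (4) gives

$$f^i(x)=\mu\big(BS+F+2\cdot\mathbb 1\{i=j\}\big),\qquad F\ge0.$$

For any action, let $\bar f(x)$ be the sum over arms of the minimum of base load and base capacity. Then

$$0\le f^i(x)-\mu B\bar f(x)\le\mu Z.$$

An inexact action has $\bar f(x)\le S-1$. In the free case, it therefore has regret at least $\mu(B/2+2)$.

Define a reference environment with mean $\mu(BS+F)$ on exact actions and $\mu B\bar f(x)$ on inexact ones. Put $U=1/(8\mu^2Z^2)$. Halt the algorithm just before its number of inexact actions would exceed $U$. Let $\mathbb P_\circ$ and $\mathbb P_i$ be the laws of the halted history in the reference environment and in instance $i$. Let $T_i$ count the exact actions with label $i$ in this history.

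The chain rule for Gaussian observations gives

$$\mathrm{KL}(\mathbb P_\circ,\mathbb P_i)\le2\mu^2\,\mathbb E_\circ T_i+\tfrac12\mu^2Z^2U.$$

The average of the right side over $i$ is at most $2\mu^2T/n+1/16\le1/8$.

Let $A_i$ be the event that no halt occurs and $T_i>T/2$. These events are disjoint. Pinsker's and Jensen's inequalities give

$$\frac1n\sum_i\mathbb P_i(A_i)\le\frac1n+\frac14\le\frac34.$$

Choose $i$ with $\mathbb P_i(A_i)\le3/4$. If a halt occurs, the original algorithm incurs regret at least $U\mu B/2\ge\mu T$. If no halt occurs and $T_i\le T/2$, it incurs regret at least $2\mu\cdot T/2=\mu T$. ∎

**Proof of Theorem 2.** For (a) and (b), use Lemma 1(a), so that the sizes do not depend on $i$. Fix $b$ with $b^\gamma\ge512$. Then $K=25bh+2$, $S=(bh)^{O(1)}$ and $Z=n4^h(bh)^{O(1)}$. Set $\mu=\sqrt{n/(32T)}$. Whenever Lemma 4 applies, it gives regret $\Omega(\sqrt{nT})$.

(a) Take $B=nZ^2$, which satisfies the condition on $B$. We have $\mu W\le1$ whenever $n^3Z^4S^2\le T$. For large $h$,

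$$n^3Z^4S^2\le n^7\,256^h(bh)^{O(1)}\le n^{7+\gamma}.$$

Choose the largest $h$ with $n^{7+\gamma}\le T$. Then $n\ge T^{1/(7+\gamma)}/b$. For large $T$, the regret is

$$\Omega_\gamma\big(T^{1/2+1/(14+2\gamma)}\big)\ge T^{4/7-\gamma},$$

and $W\le1/\mu\le T^{3/7+\gamma}$.

(b) Take $B=1$ and allow only exact actions. We have $\mu W\le1$ whenever $n(S+Z)^2\le T$, and $n(S+Z)^2\le n^{3+\gamma}$ for large $h$. Choose the largest $h$ with $n^{3+\gamma}\le T$. The regret is $\Omega_\gamma(T^{1/2+1/(6+2\gamma)})\ge T^{2/3-\gamma}$.

For (c) and (d), use Lemma 1(b) with $h=\lceil\log_2(32T)\rceil$, and set $\mu=1/W$. Then $\mu^2T\le n/32$, and both $S$ and $Z$ are $(\log T)^{O(1)}$.

(c) Take $B=\lceil16Z^2T^{1/3}\rceil$. Then $\mu\le T^{-1/3}$, so the condition on $B$ holds. The regret is at least $T^{2/3}/(\log T)^{O(1)}$.

(d) Take $B=1$ and allow only exact actions. The regret is at least $T/(\log T)^{O(1)}$.

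In all four cases, $K=O_\gamma(\log T)$ and $W\le1/\mu\le T$ for large $T$. ∎

**Proof of Theorem 3.** This is Assouad's method. Take $2K$ unit plays, $\mu_k=\mu=\sigma/\sqrt T$, cost $\mu/2$ per assigned play, and independent Gaussian noise. Draw the capacities independently and uniformly from $\{1,2\}$. Regret is a sum over arms, and arm $k$ contributes at least $\mu/2$ whenever $a_k\ne m_k$.

Two instances differing in one capacity have KL divergence at most $T\mu^2/(2\sigma^2)=1/2$, and hence total variation distance at most $1/2$. Thus $\mathbb P(a_k(x_t)\ne m_k)\ge1/4$ for all $k$ and $t$. The average regret is at least $KT\mu/8$. ∎

### A.3 Regret Upper Bound Proofs

**Proof of Theorem 4.** Under free assignment there are at most $2KL$ probes. They cost regret $\tilde O(K^2/\rho^2)$, and with probability at least $1-1/T$ all estimates are $\rho$-accurate. Under constrained assignment, the zero estimates are $1$-accurate.

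Condition on accurate estimates, so that Lemma 3 applies. Write $\vartheta=(\theta,\theta')$. Since $\mathcal X$ is finite, we may replace $\ell^2$ by the span of the vectors $\psi(x)$.

The actions within a phase do not depend on that phase's observations. If $\xi_t$ denotes the noise, then at the end of the phase

$$\hat f(x)-f(x)=-\varphi(x)^\top V^{-1}\vartheta+\sum_t\varphi(x)^\top V^{-1}\varphi(x_t)\,\xi_t.$$

The first term is at most $\sqrt2\,\|\varphi(x)\|_{V^{-1}}$ in absolute value. The second is $\|\varphi(x)\|_{V^{-1}}$-sub-Gaussian. There are at most $(W+1)^K$ active actions. By a union bound, with probability at least $1-1/T$ all errors in all phases are at most the corresponding $\omega$. On this event an optimal action stays active, and every survivor has gap at most $4\omega$.

Let $\zeta$ be the largest value of $\|\varphi(x)\|_{V^{-1}}$ over active actions at the end of a phase of length $q$. This maximum never increases during the phase, so

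$$q\ln(1+\zeta^2)\le\ln\det V\le D\ln(1+4qKD)+q\tau^2.$$

For the second inequality, bound $\det V$ by the product of the determinants of its $\phi$-block and its $\psi$-block. Then apply $\ln\det(I+A)\le\operatorname{tr}A$ to the $\psi$-block.

Since $\min\{1,\zeta^2\}\le2\ln(1+\zeta^2)$, every survivor has gap at most

$$\min\{2K,4\omega\}=\tilde O\big(K(\sqrt{D/q}+\tau)\big).$$

Summing over the doubling phases, and adding $O(K)$ for the first phase and the failure events, the regret after probing is

$$\tilde O\big(K^{3/2}\sqrt{JT}+K^2\rho T/J\big).$$

The stated values of $\rho$ and $J$ give (a) and (b).

For (c), regard $f_k$ as a function of the set $A$ of plays on arm $k$. Then

$$f_k(A)=\min\Big\{\sum_{p\in A}f_k(\{p\}),\ f_k([N])\Big\},$$

as one sees by separating the case in which a single play of $A$ saturates the arm. Estimate these $K(N+1)$ values to accuracy $T^{-1/3}$ by loading one arm at a time. This costs regret $\tilde O(K^2NT^{2/3})$. With probability at least $1-1/T$, it determines $f$ uniformly to within $KNT^{-1/3}$. Committing to the best estimated action then costs $O(KNT^{2/3})$. ∎

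**Confidence sets.** We use Proposition 2 of Russo & Van Roy (2013). Let a class of $[0,H]$-valued functions contain the true mean $f^*$ and have a sup-norm $\alpha$-cover of size $\mathcal N$. Let $\hat f_t$ be a least-squares fit in the class to the first $t-1$ observations, which are adaptively sampled with conditionally $\sigma$-sub-Gaussian noise. With probability at least $1-2\delta_0$, for all $t\le T$,

$$\sum_{s<t}(\hat f_t-f^*)^2(x_s)\le\beta_0:=8\sigma^2\ln\frac{\mathcal N}{\delta_0}+2\alpha T\Big(8H+\sqrt{8\sigma^2\ln(4T^2/\delta_0)}\Big).$$

The confidence set consists of the functions in the class that satisfy this inequality in place of $f^*$. Take $\alpha=T^{-2}$ and $\delta_0=1/(KT)$, so that failures contribute $O(K)$ to the regret. Put $\beta=4\beta_0$.

- *Per-arm feedback.* For each arm, use the class $\min\{\langle\theta,z(x)\rangle,v\}$ with $\theta\in[0,W]^d$ and $v\in[0,1]$. Here $z(x)$ is the arm's load if sizes are known, and the indicator vector of its plays otherwise. A parameter grid gives $\ln\mathcal N=O(dL)$, so $\beta=O(\sigma^2dL+1/T)$.
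- *Total feedback with known sizes.* Use sums of $K$ such functions with $d=1$. Then $H=K$ and $\beta=O(KL)$.

For each observed function, let $g_t$ be the optimistic function chosen in round $t$ minus the true one. When the confidence sets are valid, the regret of round $t$ is at most the sum of $g_t(x_t)$ over the observed functions. Moreover, $\sum_{s<t}g_t(x_s)^2\le\beta$.

Call a sequence of at most $T$ pairs $(g_r,x_r)$ an *$(\varepsilon,\delta)$-chain* if, for every $r$,

$$g_r(x_r)>\varepsilon\qquad\text{and}\qquad\sum_{s<r}g_r(x_s)^2<\delta^2.$$

The first condition has no absolute value, and this is essential below. Subsequences of chains are chains. The next lemma adapts two arguments of Russo & Van Roy (2013).

**Lemma 5.**

*(a) Let $\eta\in(0,1)$. Suppose that for every $\varepsilon\ge1/T$, every $(\varepsilon,\eta\varepsilon)$-chain among the rounds has length at most $E$. Then*

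$$\sum_tg_t(x_t)\le1+HE+2\eta^{-1}\sqrt{E\beta T}.$$

*(b) Consider an $(\varepsilon,\delta)$-chain of linear functions on $\mathbb R^p$, with all points and coefficient vectors of norm at most $\Gamma$. Its length $q$ satisfies*

$$q\ln\big(1+\varepsilon^2/(2\delta^2)\big)\le p\ln\big(1+T\Gamma^4/\delta^2\big).$$

**Proof.** (a) Put $\delta=\eta\varepsilon$ and keep $\lfloor\beta/\delta^2\rfloor+1$ lists. Append each round with $g_t(x_t)>\varepsilon$ to a list on whose current points the sum of $g_t^2$ is below $\delta^2$. Such a list exists by the pigeonhole principle. Each list is a chain, so there are at most $E(1+\beta/\delta^2)$ such rounds. Hence

$$\sum_tg_t(x_t)\le1+\int_{1/T}^H\min\Big\{T,\ E+\frac{E\beta}{\eta^2\varepsilon^2}\Big\}\,d\varepsilon,$$

which gives the claim.

(b) Let the points be $z_r$ and the coefficient vectors be $\vartheta_r$. Put $V_r=(\delta/\Gamma)^2I+\sum_{s\le r}z_sz_s^\top$. Then $\|\vartheta_r\|^2_{V_{r-1}}\le2\delta^2$, so Cauchy–Schwarz gives

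$$\frac{\det V_r}{\det V_{r-1}}=1+\|z_r\|^2_{V_{r-1}^{-1}}\ge1+\frac{\varepsilon^2}{2\delta^2}.$$

On the other hand, $\det V_q/\det V_0\le(1+T\Gamma^4/\delta^2)^p$. ∎

We apply (b) to affine functions by appending a coordinate equal to $1$. In both applications, $\Gamma$ and $1/\delta$ are $e^{O(L)}$, so the right side of (b) is $O(pL)$.

**Proof of Theorem 5.** Fix an arm and an $(\varepsilon,\delta)$-chain with $\delta=\varepsilon/4$. Split the chain in two according to which affine piece of the true reward is attained at $x_r$. Consider one part, with true piece $\lambda$.

Write $z_r=z(x_r)$ and $y_r=\lambda(z_r)$. Let the optimistic parameters be $(\theta_r,v_r)$, and put $\ell_r(z)=\langle\theta_r,z\rangle-\lambda(z)$. Within this part,

$$g_r(x_s)=\min\{\ell_r(z_s),\ v_r-y_s\}.$$

Since $g_r(x_r)>\varepsilon$, we have both $\ell_r(z_r)>\varepsilon$ and $v_r>y_r+\varepsilon$.

Call $r$ *high* if $y_r>\max_{s\le r}y_s-2\delta$, and *low* otherwise. Let $s<r$.

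- If $r$ is high, then $v_r-y_s>\varepsilon-2\delta>\delta$.
- If $s$ is low, some $s'<s$ has $y_{s'}\ge y_s+2\delta$. Since $v_r-y_{s'}\ge g_r(x_{s'})>-\delta$, again $v_r-y_s>\delta$.

In either case, $g_r(x_s)<\delta$ forces $g_r(x_s)=\ell_r(z_s)$. Thus the high indices form a chain of affine functions, and so do the low indices.

The original chain therefore splits into four affine chains. By Lemma 5(b), its length is at most $E=O(dL)$. Lemma 5(a) bounds this arm's contribution to the regret by $O(dL(\sigma\sqrt T+1))$. Summing over arms completes the proof. ∎

**Proof of Theorem 6.** If $K>\sqrt L$, the trivial bound $2KT$ suffices. Otherwise put $\eta=e^{-K\sqrt L}$. By Lemma 5(b), affine $(\varepsilon,\eta\varepsilon)$-chains on the load vectors have length at most some integer $q=O(\sqrt L)$.

We reduce to affine chains by a Ramsey-type selection. A related question for unions of slabs is studied by Edwards & Varadarajan (2005).

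Every function in the class is a minimum of $2^K$ affine functions of the load vector. Split a chain into at most $2^K$ parts according to the piece of the true reward that is attained. On each part, $g_r$ is a minimum of $2^K$ affine functions, all of which exceed $\varepsilon$ at $x_r$.

Select the last element $r$ of a part. Group the earlier elements according to the piece of $g_r$ attained there, and keep a largest group. Assign that piece to $r$, and repeat within the kept group. When one element remains, select it with any piece. In their original order, the selected elements form an affine chain.

A step applied to $E'\ge2$ elements keeps at least $(E'-1)/2^K\ge E'/2^{K+1}$ of them. So a part with at least $2^{(K+1)q}$ elements would yield an affine chain of length $q+1$, which is impossible. Every chain therefore has length at most

$$E=2^{K+(K+1)q}=e^{O(K\sqrt L)}.$$

Lemma 5(a), with $H=K$ and $\beta=O(KL)$, completes the proof. ∎
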